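# Gossip, Poison, and Ignorance: Collusion without Contracts in Verifiable Cloud Computing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A client can verify an outsourced computation cheaply by paying several clouds to repeat it and calling a trusted third party only in a dispute. The Prisoner's contract of Dong et al. does this with two rational clouds, and is meant to be safe whenever they cannot make enforceable promises. We ask what clouds can achieve with no promises at all, if they may pass results to one another. In our model, tasks are indivisible and cost $c$ each, and results can be neither guessed nor checked without computing. We take the worst Nash equilibrium over all communication protocols, including those run by a mediator that holds no money.

With $n$ clouds and a bonus $R>c$ for the sole correct one, the worst-case probability of accepting a wrong result is exactly $(n-2)c/(nR-2c)$. With the largest affordable bonus, this is optimal among contracts that have a fixed price and deposit and always pay honest clouds. In this class two clouds can be made safe, and three or more cannot.

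The safety of two clouds does not compose. With three rounds of unmediated simultaneous messages, two unrelated pairs can make each client accept a wrong result with probability $c/R$, even under the Traitor's contract. An isolated pair with $k$ concurrent contracts is honest if $k<R/c$ and can cheat if $k\ge R/c+1$. For such a pair, a pooled contract with one deposit restores correctness for every $k$.

## KEYWORDS

Verifiable Computing; Smart Contract; Collusion; Cheap Talk; Composition

## 1 INTRODUCTION

Replication is a cheap way to check a cloud's work, and collusion is its main weakness. Dong, Wang, Aldweesh, McCorry and van Moorsel [6] address collusion with deposits. Their **Prisoner's contract** hires two clouds and rewards an honest one out of the deposit of a cheating one. The clouds can defeat it by signing a **Colluder's contract** with deposits of their own, and the client replies with a **Traitor's contract** that rewards an informer. Later work has made the colluders' contracts stronger [10, 18].

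**A Missing Move** This escalation starts from the premise that talk alone is harmless. The clouds in [6] may communicate freely, but in the games analyzed there, every cloud that delivers the correct result pays the cost of computing it. A cloud could instead be *told* the result. Once that is possible, it can also deliver a wrong result without knowing that it does, and then it has nothing to report.

**Problem Statement** Suppose the clouds can say anything to each other, but cannot pay, fine or bind each other. How often can they make the client accept a wrong result, and which contract makes this least likely?

**The Idea** Two effects decide the answer.

- *Poison.* A cloud that is the only source of a result can pass on a false value, deliver the true one, and collect the bonus. So nobody can rely on a single source that has nothing to lose.
- *Ignorance.* Checking a value costs $c$ and earns the bonus $R$ only if the value is wrong. A cloud that does rely on others will therefore tolerate an error probability of $c/R$.

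With two clouds and one task, poison prevents all sharing. A third cloud, a second pair or enough further tasks make sharing safe for the clouds. Occasions on which *nobody* computes can then be hidden among those on which somebody else does.

**Contributions** The table gives the exact worst-case error of the Prisoner's contract with bonus $R>c$, and of a pooled variant. Tasks are indivisible, equally costly, and neither guessable nor cheaply checkable. Only the listed clouds take part, and they may use a mediator.

| Setting | Worst-case error per task | Theorem |
|---|---|---|
| Two clouds, one task | $0$ | 5.3 |
| $n$ clouds, one task | $(n-2)c/(nR-2c)$ | 5.3 |
| Two pairs, one task each | $c/R$ | 6.1 |
| One pair, $k$ separate contracts | $0$ if $k<R/c$; tends to $c/(2R-c)$ as $k\to\infty$ | 7.2 |
| One pair, $k$ pooled tasks | $0$ | 8.1 |

The attacks apply to a broad class of contracts with a fixed price and deposit that always pay honest clouds (Definition 4.1). The class allows many rounds, randomization and secret reports, and it includes the Traitor's contract. Dong et al. chose two clouds to save money. We show that two is also the only number for which a contract in this class attains zero error.

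For example, take wage $w=c=1$, dispute fee $ch=3$ and deposit $d=5$, which meet the conditions of [6]. Their contracts, with $R=d-ch=2$, have error $0$ in isolation. The best three-cloud contract has error $1/25$. Two instances of their contracts, with different clouds and different tasks, have error $1/2$. This last figure tends to $1$ as $d$ falls to their threshold $c+ch$.

These are worst-case statements, and honesty remains an equilibrium. However, each attack gives every cloud a strictly higher expected payoff than honesty does.

## 2 PRELIMINARIES

We use games with communication in the sense of Forges [7] and Myerson [16]. Play has two phases.

The **talk phase** has finitely many rounds. In each round the clouds may compute, and then simultaneously send messages to a *device*. The device returns a private message to each cloud, as a randomized function of its history. It holds no money and knows only what it is told. Direct talk is the special case in which the device only forwards messages.

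In the **contract phase** the clouds interact with their clients, and may still compute.

An **equilibrium** is a Nash equilibrium of the whole game in measurable strategies. The **error** on a task is the probability that its client accepts a wrong value. The **worst-case error** is the supremum of the error over all devices and equilibria. We ignore events of probability zero.

## 3 ADVERSARY MODEL AND ASSUMPTIONS

As in [6], clients and the trusted third party (TTP) are honest, and each cloud is a separate, risk-neutral, rational party. We also assume the following.

- The results $Y_j$ of different tasks are independent and uniform on $[0,1)$. This idealizes the assumption in [6] that results are hard to guess.
- Any cloud can secretly compute any task, paying $c$ and learning $Y_j$. There is no partial computation and no cheaper test of a claimed result. The client learns about $Y_j$ only from the clouds or the TTP.
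- No money moves between clouds, and they have no future dealings. A cloud's payoff is its net payment from clients minus its computing costs.

## 4 MONETARY VARIABLES AND CONTRACTS

### 4.1 Variables

We keep the variables of [6]: the computing cost $c>0$, the wage $w$, the deposit $d$ and the TTP's fee $ch$. We also keep their relations
$$w\ge c,\qquad ch>2w,\qquad d>c+ch.$$
For $n\ge2$, put $B_n=(n-1)(w+d)-ch$, so that $B_n>2c$. A cloud's **surplus** is its payoff minus $w-c$ for each task it is hired for. We write $s_i$ for the expected surplus of cloud $i$.

### 4.2 Admissible Contracts

A contract for one task is a finite-round protocol between a client and $n$ clouds. The client may randomize, exchange private messages and call the TTP. It ends by making net payments $\pi_i$ and possibly accepting a value. The contract prescribes a behavior $h_i(y)$ for a cloud $i$ that holds the value $y$. The **honest** strategy is to compute $Y$ and follow $h_i(Y)$.

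*Definition 4.1.* A contract is **admissible** if it satisfies the following conditions, the first four for every $Y$ and every play.

- **A1 (lazy client).** If all clouds follow $h_i(y)$ for the same $y$, the client accepts $y$ without calling the TTP.
- **A2 (honest clouds are paid).** A cloud that follows $h_i(Y)$ receives at least $w$.
- **A3 (fixed price).** The sum $\sum_i\pi_i$, plus $ch$ if the TTP is called, is at most $nw$.
- **A4 (fixed deposit).** Every $\pi_i$ is at least $-d$.
- **A5 (honesty is stable).** Without talk, no cloud can expect a payoff above $w-c$ when the others are honest.

No one-cloud contract is admissible, since its cloud could earn $w$ with an invented value.

*Definition 4.2.* A contract is **result-based** if it pays more than $w$ only to clouds that submitted $Y$ before any call to the TTP. For $R>c$, an admissible contract is **$R$-bounded** if it pays no cloud more than $w+R$ when the TTP is called, and either $R\ge2c$ or the contract is result-based.

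By A3 and A4, every admissible contract is $B_n$-bounded.

For $c<R\le B_n$, the **Prisoner's contract** $P_n(R)$ is as follows.

1. The clouds simultaneously deliver sealed values.
2. If all values agree, the client accepts that value and pays each cloud $w$.
3. Otherwise the client obtains $Y$ from the TTP and accepts it. Clouds with a wrong or missing value receive $-d$, and the others receive $w$.
4. If exactly one cloud was right, it receives a further $R$.

This contract is admissible, result-based and $R$-bounded. The clouds' payments in $P_2(d-ch)$ are those of the Prisoner's contract in [6].

When the Traitor's contract is added, the payments after a call to the TTP are, up to order,
$$(w+d-ch,\,-d),\quad(-d,\,-d),\quad(w-ch,\,w),\quad(w-d,\,w+d-ch).$$
A cloud that delivers $Y$ and does not report receives at least $w$, and receiving $w+d-ch$ requires submitting $Y$. The combination is therefore also admissible, result-based and $(d-ch)$-bounded.

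### 4.3 Poison and Ignorance

The two effects from Section 1 have the following precise forms. All proofs are in Appendix A.

**LEMMA 4.3 (poison).** *Suppose the contract phase consists of simultaneous sealed deliveries. Fix a strategy profile, a cloud $i$ and one of its tasks $j$. Let $E$ be the event that no other cloud computes $j$. Then $i$ has a strategy that delivers true results for all its tasks and under which, with probability at least $\Pr[E]$, no other cloud delivers $Y_j$.*

A cloud's *return* on a task is its payment for that task, minus $c$ if it ever computes the task.

**LEMMA 4.4 (ignorance).** *Fix an $R$-bounded contract and a hired cloud $i$. Condition on what $i$ knows at some moment before the contract phase. Suppose that either $i$ has computed $Y$, or $Y$ is still uniform.*

*(a) If the other clouds follow $h(Y)$, then $i$'s expected return is at most $w-c$.*

*(b) Suppose instead that they follow $h(y)$, where an independent coin makes $y$ a fresh uniform value with probability $q\le c/R$, and $y=Y$ otherwise. Then $i$'s expected return is at most $w$, even if it is told $y$. If it follows $h_i(y)$, it is paid exactly $w$.*

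*Both parts allow $i$ any further information that is independent of $(Y,y)$.*

## 5 THE SHIRKER'S PROTOCOL

### 5.1 The Protocol

Let $n\ge3$ clouds be hired for one task, and put
$$\delta_n(R)=\frac{(n-2)c}{nR-2c}.$$

1. With probability $\delta_n(R)$ the device appoints no workers. Otherwise it appoints a uniformly random pair. It tells each cloud only "work" or "rest".
2. Each worker computes $Y$ and submits it. Messages from resting clouds are ignored.
3. If the two workers submit the same value $y$, the device announces $y$. If there are no workers, it announces a fresh uniform $y$. Otherwise it announces "abort".
4. On hearing $y$, each cloud follows $h_i(y)$. On hearing "abort", each plays honestly.

### 5.2 The Game and Analysis

A worker cannot poison the value, because the other worker would contradict it. A resting cloud cannot tell whether everybody else is resting too. The first lemma limits all equilibria, and the second shows that this protocol reaches the limit.

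**LEMMA 5.1.** *Let $n\ge2$. In any equilibrium under $P_n(R)$, let $p_m$ be the probability that exactly $m$ clouds compute. Then the error is at most $p_0$, and*
$$(nR-2c)\,p_0+(R-c)\,p_1\le(n-2)c.$$

**LEMMA 5.2.** *Under any $R$-bounded contract with $n\ge3$, the Shirker's protocol is an equilibrium with error $\delta_n(R)$.*

**THEOREM 5.3.** *Suppose there is one task and only its $n\ge2$ hired clouds take part. The worst-case error of $P_n(R)$ is $\delta_n(R)$. The least worst-case error of any admissible contract is*
$$\frac{(n-2)\,c}{n\big((n-1)(w+d)-ch\big)-2c},$$
*and $P_n(B_n)$ attains it. Under $P_2(R)$, both clouds compute and deliver $Y$ in every equilibrium.*

So the premise of [6] holds for two isolated clouds, even if they have a mediator. With three or more, no finite deposit removes the error.

## 6 THE STRANGER'S PROTOCOL

### 6.1 The Protocol

Clouds 1 and 2 are hired for task $a$. Clouds 3 and 4 are hired by another client for task $b$. The pairs swap tasks, using only private channels, broadcast and simultaneous rounds. Addition is modulo 1.

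1. Within each pair, each member privately sends the other three uniform numbers, with missing numbers read as 0. The three sums give the pair a coin $\theta$, a fake result $r$ and a pad $K$.
2. If $\theta<c/R$, the pair is *idle* and its members set $v=r$. Otherwise each member computes the **other pair's** task and sets $v$ to its result. Every cloud broadcasts $v+K$.
3. If the two broadcasts agree within each of the two pairs, every cloud broadcasts its pad.
4. A cloud that receives two equal pads from the other pair unmasks that pair's value $y$ and follows $h_i(y)$. Otherwise it plays honestly.

### 6.2 The Game and Analysis

A working cloud obtains a value for its own task only by computing the strangers' task, and its partner's broadcast checks that it has done so. When a result is fake, the clouds that know this are not parties to the contract concerned.

**THEOREM 6.1.** *If two disjoint pairs each hold an $R$-bounded contract, the Stranger's protocol is an equilibrium with error $c/R$ on each task. If both contracts are $P_2(R)$, no device and equilibrium give a larger error on either task. Hence the least worst-case error of admissible contracts in this setting is $c/(w+d-ch)$.*

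The attack needs the strangers' task to cost no more than one's own. Here and in Section 5, a cloud told to work is indifferent between obeying and causing an abort. Its gain comes from the occasions on which it rests. Appendix B shows that letting outsiders claim the bonus is of little help in a large market.

## 7 THE PARTNER'S PROTOCOL

### 7.1 The Protocol

Now two clouds hold separate contracts for the same $k$ tasks. The tasks are partitioned into blocks.

1. Independently for each block, the device draws instructions under which each cloud skips at most one task of the block. Each cloud learns only its own instructions.
2. Each cloud computes and submits the result of every task it does not skip.
3. If a submission is missing, or two submissions for one task differ, the device announces "abort" and both clouds play honestly on all tasks.
4. Otherwise it announces a value $y_j$ for each task: the submitted value, or a fresh uniform one if both clouds skipped the task. Both follow $h(y_j)$.

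### 7.2 The Game and Analysis

A cloud may now be the only source of a result, but it does not know for which tasks. An attempt to poison one task puts its savings on the others at risk. Let $G=R$ for result-based contracts, and $G=R+c$ otherwise.

**LEMMA 7.1.** *Let the contracts be $R$-bounded. Suppose that each cloud always skips at least $A\ge1$ tasks and that, conditional on its instructions:*

*(i) each task it skips is skipped by the other cloud with probability at most $c/R$;*

*(ii) each task it does not skip is skipped by the other cloud with probability at most $p=Ac/(Ac+G)$.*

*Then the Partner's protocol is an equilibrium.*

**THEOREM 7.2.** *Suppose two clouds hold $k$ separate contracts and no other cloud takes part.*

1. *If the contracts are $P_2(R)$ and $k<R/c$, both clouds compute and deliver all results in every equilibrium.*
2. *If the contracts are $R$-bounded and $k\ge G/c+1$, there is an equilibrium in which a wrong result is accepted with probability $1/k$.*
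3. *Under $P_2(R)$, the expected fraction of tasks with a wrong accepted result is at most $c/(2R-c)$ in every equilibrium. Under any $R$-bounded contracts, with $c$ and $R$ fixed, some equilibrium makes it at least $c/(2R-c)-O(k^{-1/2})$.*

For the Prisoner's contract of [6], the condition $d>c+ch$ thus becomes $d>kc+ch$ *for each contract*, and $d\le(k-1)c+ch$ is not enough. For a given deposit, one value of $k$ is left undecided.

Any admissible separate contracts need $B_2>(k-2)c$ for zero error. At a fixed wage, a cloud's total deposit must therefore grow quadratically in $k$.

## 8 THE POOLED CONTRACT

### 8.1 The Contract

Dong et al. suggest pooling as a way to reduce a cloud's cash reserve. For an isolated pair it also removes the attack of Section 7.

1. Each cloud pays one deposit $d$ and delivers a sealed vector of $k$ values.
2. If the vectors agree, the client accepts them and pays each cloud $kw$.
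3. Otherwise the TTP computes the first task on which they differ. A missing value counts as differing and wrong.
4. A cloud that is wrong on this task receives $-d$ in total. A cloud that is right on it receives $kw+R_k$, where $R_k=kw+d-ch$, and its vector is accepted.

### 8.2 The Game and Analysis

The client never spends more than $2kw$, and an honest cloud always receives at least $kw$. One successful poisoning now wins all of the victim's wages, which is enough to outweigh any saving from shared work.

**THEOREM 8.1.** *Suppose only the two hired clouds take part. For every $k$, every device and every equilibrium of the pooled contract, both clouds compute and deliver all results, and the TTP is not called. This needs only $w\ge c$ and $d>ch$.*

## 9 RELATED WORK

**Incentives for replicated computation** Fines and bounties for outsourced computation go back to Belenkiy et al. [4]. Dong et al. [6] and Kong et al. [11] give two-party mechanisms whose only equilibrium is honest. Küpçü and Safavi-Naini [12] study and repair a *copy attack*, in which a contractor copies the response that the other has submitted. Our deliveries are sealed, and the sharing is voluntary. Mechanisms that inspect the inside of a computation are outside our model.

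**Collusion with enforcement** Sheng et al. [18] show that diligence is dominant for any number of non-cooperating watchtowers. They then study agreements, enforced by smart contracts, to skip or share the work. Kelkar et al. [10] prove that whistleblowing cannot give unconditional security against colluders who can penalize defectors. Our colluders have no such power, and our attacks survive rewards for informers. Zhao, Chen and Zhou [21] obtain collusion resistance for peer prediction among verifiers, and leave colluders who pool their observations to future work.

**The verifier's dilemma** The threshold $c/R$ is the familiar point at which checking stops paying [14]. The closest result on the number of replicas is due to Mamageishvili and Felten [15]. In the symmetric mixed equilibrium of their asserter–checker game, false claims become more frequent as checkers are added, and failure is already possible with one checker. Theorem 5.3 instead optimizes over contracts against all communication protocols, and finds a jump from zero to positive error.

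**Other related work** Azrieli [3] studies contracts under which experts monitor each other. Several of our ingredients have precedents.

- Preferences for being the only party with the right answer are studied in [19].
- Limiting what agents know about their role in costly information acquisition is used in [8, 20].
- Section 6 uses jointly controlled lotteries [2] and a simple form of conditional disclosure [9].
- Contact in several markets is known to help collusion [5], and bundling tasks is known to help a principal [13, 17]. Sections 7 and 8 are counterparts of these effects for shared results.

## 10 CONCLUSION AND FUTURE WORK

In our model, the Prisoner's contract withstands all communication between two isolated clouds with one task. A third replica, a second pair or enough concurrent tasks each allow collusion without any enforceable promise, under every admissible contract.

Several questions remain. Our attacks are Nash equilibria whose only threat is a return to honest play, and we have not studied refinements. Sections 5 and 7 use an ideal mediator, and we have not analyzed its replacement by a cryptographic protocol (see [1]). It would also be useful to treat divisible tasks and unequal costs, and to learn how much pooling achieves when each cloud has many partners.

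## A ANALYSIS OF GAMES

Under $P_n(R)$ and the pooled contract, computing after delivery is useless, so "computes" means "computes before delivery".

### A.1 Poison and Ignorance

**Proof of Lemma 4.3.** Cloud $i$ draws a private uniform $Y'$. In the talk phase it runs its original strategy, using $Y'$ whenever that strategy would compute $Y_j$. Afterwards it computes its remaining tasks and delivers the true results.

Let $\omega$ collect all other coins and all other results. Compare this play with the original play in which task $j$ has result $Y'$ and the remaining randomness is $\omega$. The other clouds have identical views in the two plays until one of them computes $j$.

With probability $\Pr[E]$, none does so in the original play, and hence none does in the new one. This event, and their deliveries on it, are determined by $(Y',\omega)$. Since $Y_j$ is uniform and independent of $(Y',\omega)$, those deliveries differ from $Y_j$. □

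**Proof of Lemma 4.4.** Suppose the other clouds follow $h(y)$. If $y=Y$, then A2 and A3 give
$$\pi_i\le w,\qquad\text{and}\qquad \pi_i\le w-ch\ \text{ if the TTP is called.}\tag{1}$$
If the TTP is not called, the payments depend only on the messages and the client's coins. The same messages could be sent when $Y=y$. So, whatever $Y$ is,
$$\pi_i\le w\quad\text{if the TTP is not called.}\tag{2}$$
If $i$ also follows $h_i(y)$, then by A1 the TTP is not called, and the same reasoning with A2 gives $\pi_i=w$.

Part (a) follows from (1) if $i$ has already computed, and from A5 otherwise. Independent information amounts to private randomness.

For (b), if $i$ has already computed, its expected return is at most $w+qR-c\le w$. Otherwise fix $y$ and all players' coins. The value $y$ is uniform in both cases, so the case $y\ne Y$ still has probability $q$. Play is identical in the two cases until $i$ computes or the TTP is called. Which of these happens first is therefore the same in both.

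- If neither happens, the return is at most $w$ by (2).
- If $i$ computes first, the expected return is at most $w+qR-c\le w$.
- If the TTP is called first, the expected return is at most $w+qR-(1-q)ch$. When $R\ge2c$ we have $q\le1/2$, so $(1-q)ch>c\ge qR$ and the bound is below $w$. When the contract is result-based and $y\ne Y$, cloud $i$ has not submitted $Y$, so it is paid at most $w$ in both cases. □

### A.2 One Task

**Proof of Lemma 5.1.** Switching from a wrong delivery to $Y$ raises a cloud's payment from $-d$ to at least $w$, or from $w$ to $w+R$. So in equilibrium a cloud that has computed delivers $Y$, and the error is at most $p_0$.

The deviation of Lemma 4.3 costs $c$ and always earns at least $w$. Since it is not profitable,
$$s_i\ge R\big(p_0+\Pr[\text{only } i \text{ computes}]\big).$$
Let $N$ be the number of clouds that compute. Then $\mathbb E N\ge p_1+2(1-p_0-p_1)$. Summing over $i$ and using A3,
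$$R(np_0+p_1)\le\sum_i s_i\le c\,(n-\mathbb EN)\le c\,(n-2+2p_0+p_1).$$
Rearranging gives the claim. □

**Proof of Lemma 5.2.** Write $\delta=\delta_n(R)$. Then $1-\delta=n(R-c)/(nR-2c)$, so $0<\delta<1$.

An obedient worker earns $w-c$. If a worker submits $Y$, it must have computed $Y$. If it submits anything else, it hears only "abort". Either way the others follow $h(Y)$, so Lemma 4.4(a) bounds its payoff by $w-c$.

An obedient resting cloud earns $w$, and cannot affect the announcement. Given that it rests, the probability that there are no workers is
$$\frac{\delta}{\delta+(1-\delta)(n-2)/n}=\frac{c}{c+(R-c)}=\frac cR.$$
Lemma 4.4(b) bounds its payoff by $w$. Thus the protocol is an equilibrium. By A1, a wrong value is accepted exactly when there are no workers. □

**Proof of Theorem 5.3.** Lemma 5.1 bounds the error of $P_n(R)$ by $\delta_n(R)$, and gives $p_0=p_1=0$ when $n=2$. For $n\ge3$, Lemma 5.2 gives the matching equilibrium. Every admissible contract is $B_n$-bounded, so its worst-case error is at least $\delta_n(B_n)$. □

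### A.3 Two Pairs

**Proof of Theorem 6.1.** By symmetry, consider a deviation by cloud 1. Its own pair is idle with probability $c/R$, whatever it sends in round 1. Obedience earns $w$ if the pair is idle, and $w-c$ otherwise.

Condition on its view when it sends its round-2 broadcast. This view is independent of the other pair's coin, fake result and pad. It reveals nothing about $Y_a$ unless cloud 1 has computed $a$.

If the broadcast differs from cloud 2's, the other pair withholds its pad, so that pair's broadcast is independent noise. Cloud 2 plays honestly. By Lemma 4.4(a), cloud 1 earns at most $w-c$.

If the broadcast matches, cloud 2 follows $h(y)$, where $y$ is fake with probability $c/R$. By Lemma 4.4(b), cloud 1's return on $a$ is at most $w$. If its pair is not idle, matching required it to compute $b$, so its payoff is at most $w-c$.

No deviation is therefore profitable. By A1, each client accepts a wrong value exactly when the other pair is idle.

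Now take any equilibrium under two copies of $P_2(R)$, with error $e$ on task $a$. Let cloud 1 talk as before, then compute $a$ if necessary and deliver $Y_a$. This adds at most $c$ to its cost and never lowers its payment. It raises the payment by $R$ whenever a wrong value would have been accepted. Hence $Re\le c$. Taking $R=B_2$ gives the last claim. □

### A.4 Concurrent Tasks

**Proof of Lemma 7.1.** Consider a cloud told to skip $a\ge A$ tasks. Obedience gives it surplus $ac$.

For a deviation, condition on its view when it submits. Given its instructions, this view is independent of the other cloud's instructions. It determines which submissions are false, since a value for an uncomputed task is false. Suppose there are $m$ false submissions.

The protocol continues only if the other cloud skipped all $m$ of these tasks. This is impossible if two lie in one block. Otherwise, by independence of the blocks, it has probability at most $p^m$.

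After an abort, Lemma 4.4(a) bounds the expected surplus on every task by 0. Conditional on no abort, there are three kinds of task.

- *Truthfully submitted.* The cloud has computed the task and its partner follows $h(Y_j)$. By (1), the surplus is at most 0.
- *Falsely submitted.* By (2) and $R$-boundedness the payment is at most $w+R$, so the surplus is at most $R+c$. In a result-based contract, a payment above $w$ requires computing the task, because the partner skipped it. The surplus is then at most $\max(R,c)=R$. In both cases it is at most $G$.
- *Skipped.* If the block contains a false submission, the partner skipped that task and so computed this one. If not, the absence of an abort says nothing about the block, and the announced value is fake with probability at most $c/R$. The cloud already knows the values announced for the rest of the block, and the other blocks remain independent of this one. So Lemma 4.4(b) applies, and the expected surplus is at most $c$.

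By Bernoulli's inequality and $a\ge A$, the deviation has expected surplus at most
$$p^m(ac+mG)\le ac\left[p\Big(1+\frac G{ac}\Big)\right]^m\le ac.\qquad\square$$

**Proof of Theorem 7.2.** In an equilibrium under $P_2(R)$, let $a_i$ be the number of tasks that cloud $i$ does not compute. By A3,
$$s_1+s_2\le c\,\mathbb E[a_1+a_2].\tag{3}$$
As in Lemma 5.1, a cloud delivers the true result of each task that it has computed.

*Part 1.* For every task $j$, Lemma 4.3 gives $s_1\ge R\Pr[\text{cloud 2 does not compute } j]$. Averaging over $j$ gives $s_1\ge(R/k)\,\mathbb Ea_2$, and likewise $s_2\ge(R/k)\,\mathbb Ea_1$. If $R/k>c$, then (3) forces $a_1=a_2=0$.

*Part 2.* Use a single block, in which the two clouds skip one uniformly random task each, independently. Both conditional probabilities in Lemma 7.1 equal $1/k$. With $A=1$, both conditions follow from $1/k\le c/(c+G)$. The clouds skip the same task with probability $1/k$.

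*Part 3, upper bound.* Let $z$ count the tasks that neither cloud computes. Only these can have a wrong result accepted, and $a_1+a_2\le k+z$. Until somebody computes a task, play is independent of its result, so both deliveries on these tasks are wrong.

A cloud can talk as before, then compute everything and deliver the truth. Hence $s_i\ge R\,\mathbb Ez$. By (3), $2R\,\mathbb Ez\le c(k+\mathbb Ez)$, so $\mathbb Ez/k\le c/(2R-c)$.

*Part 3, lower bound.* Put $A=\lceil\sqrt k\rceil$ and $g=G/(Ac)$, so that $p=1/(1+g)$. Take $k$ large enough that $2A\le k$ and $g\le c/(R-c)$.

Form $A$ blocks of two tasks. In each, cloud 1 skips a uniformly random task. Cloud 2 skips the same task with probability $c/R$, and the other task otherwise. Each cloud thus skips at least $A$ tasks. The two conditional probabilities are $c/R$ and $1-c/R\le p$.

Make every remaining task a block of its own. Let it be skipped by both clouds, by cloud 1 only, by cloud 2 only, or by neither, with probabilities in the ratio
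$$\frac c{R-c}\;:\;1\;:\;1\;:\;g.$$
Here the two conditional probabilities are exactly $c/R$ and $p$. Lemma 7.1 applies, and the expected fraction of wrong accepted results is at least
$$\Big(1-\frac{2A}k\Big)\frac{c}{2R-c+g(R-c)}=\frac c{2R-c}-O(k^{-1/2}).\qquad\square$$

### A.5 The Pooled Contract

**Proof of Theorem 8.1.** Total payments are at most $2kw$, so (3) holds. A cloud that delivers all true results receives at least $kw$, and receives $kw+R_k$ whenever the other cloud is wrong on any task.

As in Part 1 above, Lemma 4.3 gives
$$s_1+s_2\ge(R_k/k)\,\mathbb E[a_1+a_2].$$
Since $R_k=kw+d-ch>kc$, inequality (3) forces $a_1=a_2=0$ and $s_1+s_2\le0$.

Finally, either cloud can talk as before and deliver the truth. So $s_i$ is at least $R_k$ times the probability that the other cloud delivers some wrong value. Both probabilities must be zero. □

## B DOES AN OPEN BOUNTY STOP THE STRANGERS?

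In Section 6, an idle pair knows which result is fake. A client might therefore let outsiders challenge its task after the deliveries are opened. Suppose a challenger submits a value. It receives at most $R$ if that value is the true result and a hired cloud was wrong, and nothing otherwise. In a large market, a mediator can hide which result is fake.

**PROPOSITION B.1.** *Suppose $m>2R/c$ disjoint pairs each hold one contract $P_2(R)$ with such a bounty. There is a mediated equilibrium with no challenges and with error $\delta=c/R-2/m$ on every task.*

**Proof.** The device matches pairs to tasks by a uniformly random bijection, and abandons each task independently with probability $\delta$. A pair matched to an abandoned task is told only to rest. The members of every other pair are told their matched task, compute it and submit the result.

If some working pair fails to agree, the device aborts and everyone plays honestly. Otherwise it publishes a value for each task, using fresh uniform values for the abandoned ones. The hired clouds deliver these values, and nobody challenges. Workers earn $w-c$ and resting clouds earn $w$.

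After an abort, no challenge by a deviator succeeds, and it earns at most $w-c$. Without an abort, a deviator that computes $T$ tasks, $F$ of them abandoned, earns at most $w+RF-cT$.

A worker avoids an abort only by computing its matched task, which is not abandoned. Each other task it computes is abandoned with conditional probability $\delta\le c/R$, because the published values are uniform either way. Its expected payoff is thus at most $w-c$.

For a resting cloud, the abandoned set is distributed as $M\cup\{t\}$. Here $M$ contains each task independently with probability $\delta$, and $t$ is an independent uniform task. Its messages are ignored, so we may show it the published values at the outset. Generate the true results from these by replacing the value of each abandoned task with an independent uniform value drawn in advance.

Whether an uncomputed task lies in $M$ is independent of the cloud's view. So it computes $\delta\,\mathbb ET$ members of $M$ in expectation.

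Now fix all randomness except $t$. Let $\ell$ be the number of tasks the cloud would compute if only $M$ were abandoned. The real play follows this sequence until it reaches $t$. So it reaches $t$ with probability $\ell/m$, and the expected number of tasks it computes is at least
$$\frac\ell m\cdot\frac{\ell+1}2+\Big(1-\frac\ell m\Big)\ell\ \ge\ \frac\ell2.$$
Averaging gives $\Pr[t\text{ is computed}]\le2\,\mathbb ET/m$. Hence $\mathbb EF\le(\delta+2/m)\,\mathbb ET=(c/R)\,\mathbb ET$, and the resting cloud's expected payoff is at most $w$. □
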